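\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}

\title[Thresholds for Universal Manipulability]{Thresholds for Universal Manipulability in Uniformly Random Two-Round Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an election in which $n$ candidates are split into two groups, each group selects a finalist by plurality, and a majority vote decides between the finalists. A tie for first place at any stage voids the election. The $m$ voters have independent, uniformly random preference lists, and an agenda setter who knows these lists chooses the split. We determine the asymptotic probability of manipulation as $n\to\infty$, uniformly in $m\ge2$. The threshold for electing a prescribed candidate is $m\asymp n^{1/4}$. The probability that every candidate can be elected by the same electorate is $\exp(-\kappa n^3\sqrt{\log n}/m^8)+o(1)$, where the constant $\kappa$ is expressed through a Poisson process. Thus universal manipulability appears at $m\asymp n^{3/8}(\log n)^{1/16}$. For $m\ge\sqrt n\,(\log n)^7$, with high probability any two candidates can be made the finalists. Finally, with high probability a polynomial-time algorithm finds a balanced winning partition for every candidate who has any winning partition.
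\end{abstract}

\maketitle

\section{Introduction}

The outcome of a vote held in several stages can depend on the organizer as much as on the voters. In the extreme case, one electorate returns any desired winner, according to the agenda submitted to it. This is usually demonstrated by constructing a suitable electorate, which leaves open whether the phenomenon is exceptional or typical. In this paper we answer that question for two-round elections with uniformly random preferences.

There are $m$ voters, each with a strict ranking of $n$ candidates. The agenda setter divides the candidates into two groups $A$ and $B$. Every voter casts one vote in each group, for the member that he or she ranks highest, and the two plurality winners meet in a majority vote. If first place is tied in any of the three ballots, nobody is elected.

This is the model of De Santis, Di Crescenzo and Mustaro \cite{DDM}. They draw the voters from an urn containing the $n$ cyclic shifts of one list, and they prove that every candidate can be made to win with probability tending to one as $m\to\infty$. They call this the \emph{universal victory event}. Their agenda setter designs the urn but does not see the ballots, and they stress that the urn is built for the purpose. Designed electorates also underlie the analogous result for knockout tournaments \cite{DD} and the realization of arbitrary plurality outcomes on all subsets of candidates \cite{Saari}.

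Here the agenda setter has no influence on the preferences, which are independent and uniform over all $n!$ lists. In this \emph{impartial culture}, a split into equal halves chosen blindly elects a given candidate with probability at most $1/n$, by symmetry. We therefore let the agenda setter read the lists, as is customary in the theory of electoral control \cite{BTT}. For which $n$ and $m$ does this suffice to elect anybody?

We find three thresholds as $n\to\infty$. A prescribed candidate becomes electable when $m$ is of order $n^{1/4}$ (Theorem \ref{T:individual}). Our main result, Theorem \ref{T:universal}, states that, uniformly in $m\ge2$,
\[
 \PP(\text{every candidate is electable})
 =\exp\Big(-\kappa\,\frac{n^3\sqrt{\log n}}{m^8}\Big)+o(1),
\]
for a constant $\kappa\in(0,\infty)$. In the critical range $m\asymp n^{3/8}(\log n)^{1/16}$, the number of unelectable candidates has a Poisson limit. Above this range, however large $m$ is, almost all electorates are universally manipulable. Lastly, at $m=n^{1/2+o(1)}$ it becomes possible to prescribe both finalists (Theorem \ref{T:finalists}). Requiring the groups to be of equal size, up to one candidate, changes none of these results.

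The first two exponents have a simple informal explanation. When voters are few, the ballots can be scattered so that two votes win a group. This idea comes from the birthday argument of \cite[Section 4]{DDM}. To give two votes to the target, one must move about $n/m$ candidates to the other group. The winner of that group must in turn precede all of them in two lists. About $m^4/n$ candidates do so, and the target has to beat one of them. A typical target beats a constant fraction of the field, whereas the weakest beats only a fraction $n^{-1/2+o(1)}$. This gives $m^4\approx n$ and $m^4\approx n^{3/2}$, respectively.

Unlimited agenda power goes back to McKelvey \cite{McK}, and Bell \cite{Bell} studied it for random voting graphs with many alternatives. These results concern long sequences of pairwise votes. Thresholds for every player to be a possible knockout winner are obtained in \cite{KSV,MS}, for independent match outcomes and $\log_2n$ rounds. The probabilistic analyses of manipulation in \cite{MPR,PDP,Xia} keep the number of candidates fixed and act on the votes. Choosing $A$ and $B$ is known as control by run-off partition of candidates. For plurality it is NP-hard under both standard conventions, in which tied group winners are all eliminated or all promoted \cite{BTT,HHR}. Rothe and Schend \cite{RS} investigated it experimentally under the impartial culture, and we know of no earlier asymptotic analysis. Theorem \ref{T:algorithm} and Corollary \ref{C:ties} give polynomial-time algorithms that succeed on almost all profiles. They apply for every $m\ge2$ when ties void the election or eliminate the tied candidates, and above the universal threshold under any tie convention.

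The paper is organized in four further sections. Section \ref{S:prelim} fixes the notation and collects the basic estimates. Section \ref{S:construct} constructs the winning partitions. Section \ref{S:limit} introduces the limit model and proves the two limit laws. Section \ref{S:concl} discusses the scope of the results.

\section{Preliminary results}\label{S:prelim}

The candidates form the set $[n]$ and the voters the set $[m]$, where $m\ge2$. Let $U_v(a)$ be the set of candidates that voter $v$ ranks strictly above $a$, and put $U_S(a)=\bigcup_{v\in S}U_v(a)$. We say that $a$ \emph{beats} $b$ if more than $m/2$ voters rank $a$ above $b$.

\begin{definition}
A partition $(A,B)$ of $[n]$ into nonempty sets has \emph{finalists} $a$ and $b$ if they are the unique plurality winners in $A$ and $B$, respectively. It \emph{elects} $a$ if, in addition, $a$ beats $b$. It is \emph{balanced} if $|A|$ and $|B|$ differ by at most one. A candidate is \emph{electable} if some partition elects it.
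\end{definition}

\begin{definition}
Let $a\ne b$. A \emph{$K$-link} for $(a,b)$ is a pair $(S,T)$ of sets of $K$ voters each, such that $U_S(a)\cap U_T(b)=\emptyset$. If moreover $a$ beats $b$, then $(b,S,T)$ is a \emph{$K$-certificate} for $a$.
\end{definition}

\begin{lemma}\label{L:necessary}
The finalists of any partition have a $2$-link. Hence every electable candidate has a $2$-certificate.
\end{lemma}

\begin{proof}
Since $m\ge2$, a unique plurality winner receives at least two votes. If $v$ votes for $a$ in $A$, then $U_v(a)\subseteq B$. If $v$ votes for $b$ in $B$, then $U_v(b)\subseteq A$.
\end{proof}

The following assumption is in force throughout.

\begin{assumption}\label{A:IC}
The preference lists are independent uniform permutations of $[n]$.
\end{assumption}

We use the standard realization by independent uniform variables $X_{v,c}\in[0,1]$: voter $v$ prefers $c$ to $d$ when $X_{v,c}<X_{v,d}$. The \emph{columns} $X_c=(X_{v,c})_{v\in[m]}$ are then independent.

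Limits are taken as $n\to\infty$, and estimates are uniform over the stated range of $m$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$. It holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-O(n^{-D})$ for every fixed $D$. The letters $C$ and $c_0$ denote positive constants. We set
\[
 L=\lceil\log^2n\rceil,\qquad \gamma=\frac{m^4}{n},\qquad
 \rho=\frac{n^3\sqrt{\log n}}{m^8}=\frac{n\sqrt{\log n}}{\gamma^2}.
\]

We freely use the Chernoff, Hoeffding, Bernstein and bounded differences inequalities \cite{BLM}, as well as the Chernoff bound for sampling without replacement \cite{Hoeffding}. Let $\Phi$ be the standard normal distribution function. Feller's extension of Cram\'er's theorem \cite{Feller}, together with the central limit theorem, gives the following. If $Y_i$ are independent and centered, with $|Y_i|\le1$ and total variance $\sigma^2$, then
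\begin{equation}\label{E:Feller}
 \PP\Big(\sum_iY_i>x\sigma\Big)=(1+o(1))\,\Phi(-x)\qquad(\sigma\to\infty),
\end{equation}
uniformly in the laws of the $Y_i$ and in $x\le\sigma^{1/4}$. Recall also that $\Phi(-x-\delta)\sim\Phi(-x)$ whenever $(1+|x|)\delta\to0$.

Two features of a column will matter. The first is its smallest entries. Let $x_{a,1}<\dots<x_{a,m}$ be the numbers $mX_{v,a}$ in increasing order, and let $\mathbf x_a=(x_{a,1},\dots,x_{a,L})$. The voter corresponding to $x_{a,j}$ is the \emph{$j$-th supporter} of $a$. For $M\ge3$, the union bound and the Chernoff bound give
\begin{equation}\label{E:order}
 \PP(x_{a,j}<j/M)\le(e/M)^j,\qquad \PP(x_{a,j}>Mj)\le e^{-Mj/8}.
\end{equation}
The second is the \emph{strength} $q_a$, defined by
\[
 Z_a=\sqrt{12/m}\,\sum_v\big(X_{v,a}-\tfrac12\big),\qquad q_a=\Phi(-Z_a/\sqrt2).
\]

\begin{definition}
The column $X_a$ is \emph{regular} if $j/3\le x_{a,j}\le3j$ for $L\le j\le m$, and
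\[
 |Z_a|\le\log n,\qquad
 \Big|\sum_vX_{v,a}(1-X_{v,a})-\frac m6\Big|\le\sqrt m\log n .
\]
\end{definition}

By \eqref{E:order} and Hoeffding's inequality, all columns are regular w.o.p.

Let $Q=\Phi(-Z/\sqrt2)$, with $Z$ standard normal, and let $h$ be its distribution function. If $s=\Phi(-z/\sqrt2)$, then $h(s)=\Phi(-z)$. As $z\to\infty$ we have $s\sim e^{-z^2/4}/(z\sqrt\pi)$ and $h(s)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. Therefore
\begin{equation}\label{E:h}
 h(s)\sim s^2\sqrt{2\pi\log(1/s)}\qquad(s\to0).
\end{equation}

\begin{lemma}\label{L:strength}
Let $m\ge n^{1/6}$. The following estimates are uniform.
\begin{itemize}
\item[(i)] Given a regular column $X_a$ and arbitrary values of at most seven specified entries of $X_b$, the probability that $a$ beats $b$ is $(1+o(1))q_a$.
\item[(ii)] If $1/n\le s<1$ and $x_{a,L}\le3L$, then $\PP(q_a\le s\mid\mathbf x_a)=(1+o(1))h(s)$.
\end{itemize}
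In particular, w.h.p. $q_a\ge n^{-0.51}$ for all $a$.
\end{lemma}

\begin{proof}
(i) The number of voters preferring $a$ to $b$ is a sum of independent indicators. Its mean is $m/2-Z_a\sqrt{m/12}+O(1)$ and its variance is $m/6+O(\sqrt m\log n)$. Apply \eqref{E:Feller} with $x=Z_a/\sqrt2+O(\log^2n/\sqrt m)$.

(ii) Given $\mathbf x_a$ and the first $L$ supporters, the other $m-L$ entries are independent and uniform on $[x_{a,L}/m,1]$. Hence $\sum_v(X_{v,a}-\frac12)$ has conditional mean $O(L)$ and variance $m/12+O(L)$. The event $q_a\le s$ is $Z_a\ge z$, where $s=\Phi(-z/\sqrt2)$ and so $z\le2\sqrt{\log n}$. For $z\ge-\log n$ apply \eqref{E:Feller}. For smaller $z$ both sides are $1-o(1)$.

The last assertion follows from (ii), \eqref{E:h} and the union bound.
\end{proof}

\section{Informed Agenda Setting and Construction of Winning Partitions}\label{S:construct}

We first show that, for small electorates, Lemma \ref{L:necessary} has a converse.

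\begin{lemma}\label{L:sufficient}
Let $K=2$ and $m\le n^{9/20}$, or let $K=3$ and $m\le n^{3/5}$. Then w.h.p. every $K$-link, for every pair $(a,b)$, can be converted in polynomial time into a balanced partition with finalists $a$ and $b$.
\end{lemma}

\begin{proof}
Let $H_v$ consist of the first $L$ candidates in the list of $v$, and $H_v^+$ of the first $\lfloor n/100\rfloor$. The following properties hold w.h.p.:
\begin{itemize}
\item[(G1)] no candidate belongs to $K$ of the sets $H_v$;
\item[(G2)] $1\le|H_v\cap H_w^+|\le L/50$ for all $v\ne w$.
\end{itemize}
Indeed, (G1) fails with probability at most $n(mL/n)^K=o(1)$, and the variable in (G2) is hypergeometric with mean $(1+o(1))L/100$.

Assume these properties, and let $(S,T)$ be a $K$-link for $(a,b)$. By (G1), some $v\in T$ has $b\notin H_v$, so that $H_v\subseteq U_T(b)$. This set meets every $H_w^+$, including $H_v^+$. Thus, for $w\in S$, the set $U_w(a)$ cannot contain $H_w^+$, and hence $U_w(a)\subseteq H_w^+$. In the same way, $U_w(b)\subseteq H_w^+$ for $w\in T$.

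The sets $A_0=U_T(b)\cup\{a\}$ and $B_0=U_S(a)\cup\{b\}$ are disjoint, and each has at most $3n/100+1$ elements. Consider the family of sets
\[
 H_v\setminus B_0\quad(v\notin S),\qquad H_v\setminus A_0\quad(v\notin T).
\]
By (G2), each has at least $L-3L/50-1\ge4$ elements. By (G1), each candidate belongs to at most four of them. Hall's theorem therefore provides distinct representatives, which can be found by bipartite matching. Add the representatives of the first kind to $A_0$ and those of the second kind to $B_0$. The resulting sets are disjoint and have fewer than $\lfloor n/2\rfloor$ elements, so they extend to a balanced partition $(A,B)$.

In $A$, the $K$ voters of $S$ vote for $a$, and every other voter $v$ votes within $H_v$. By (G1), each rival of $a$ receives fewer than $K$ votes. The same argument applies to $b$.
\end{proof}

The next lemma bounds the probability that a candidate has no certificate.

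\begin{lemma}\label{L:crude}
Let $K\in\{2,3\}$ and $n^{1/6}\le m\le n^{3/5}$. If $X_a$ is regular, then
\[
 \PP(a\text{ has no $K$-certificate}\mid X_a)\le \exp(-c_0nq_a\eta^K)+O(n^{-2}),
 \qquad \eta=\frac{\min\{m^2/n,1\}}{1+x_{a,K}}.
\]
\end{lemma}

\begin{proof}
Let $S$ consist of the first $K$ supporters of $a$, and reveal all entries of these voters. The size of $F=U_S(a)$ is binomial with mean at most $3nx_{a,K}/m$. Since $n/m\ge n^{2/5}$, w.o.p.
\[
 |F|\le 6n(1+x_{a,K})/m=o(n).
\]
Put $\delta=\eta/(12m)$, so that $\delta|F|\le1/2$ and $m\delta\le1/12$. Now reveal the columns of $F$, and call $v\notin S$ \emph{clear} if $X_{v,c}>\delta$ for all $c\in F$. Voters are clear independently, each with probability at least $1/2$. Hence w.o.p. at least $m/3$ are clear.

Fix $b\notin F\cup\{a\}$. For a set $T$ of $K$ clear voters, let $E_T$ be the event that $a$ beats $b$ and $\{v\notin S:X_{v,b}\le\delta\}=T$. On $E_T$, the triple $(b,S,T)$ is a certificate. Apply Lemma \ref{L:strength}(i), conditioning on the entries of $X_b$ in $S\cup T$ and at one further voter. We obtain
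\[
 \PP(E_T\mid\text{revealed entries})\ge(1+o(1))q_a\delta^K-(1+o(1))q_am\delta^{K+1}\ge\tfrac12q_a\delta^K.
\]
The events $E_T$ are disjoint, so their union has conditional probability at least $2c_0q_a\eta^K$ for a suitable $c_0$. These unions are conditionally independent for different $b$, and there are at least $n/2$ choices of $b$.
\end{proof}

For larger electorates the opponent can be chosen freely.

\begin{theorem}[Choice of the Finalists]\label{T:finalists}
Under Assumption \ref{A:IC}, if $m\ge\sqrt n\log^7n$, then w.o.p. every two distinct candidates are the finalists of a balanced partition, which can be found in polynomial time. If $m=o(\sqrt n)$, then w.h.p. no partition has finalists $1$ and $2$.
\end{theorem}

\begin{proof}
For the first assertion it suffices, by the union bound, to treat a fixed pair $(a,b)$.

\smallskip
\emph{Regime 1: $m\le n\log^3n$.} Put $k=\lceil\log^4n\rceil$ and $R=\lceil4kn/m\rceil$. Then $R\to\infty$ and $kR^2=o(n)$. Reveal the places of $a$ and $b$ in all lists. A voter has $a$ in one of the places $2,\dots,R$ and $b$ below place $R$ with probability $(1+o(1))R/n\ge2k/m$. Thus w.o.p. there are at least $k$ such voters; let $S$ consist of the first $k$. Define $T_0$ in the same way, with $a$ and $b$ exchanged.

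Reveal the lists of $S$, and then those of $T_0$. For $v\in T_0$, the set $U_v(b)$ meets $U_S(a)$ with conditional probability at most $kR^2/(n-2)=o(1)$, independently over $v$. Hence w.o.p. this happens for at most $k/4$ voters. Remove them from $T_0$ to obtain $T$. Put $U_T(b)\cup\{a\}$ in $A$ and $U_S(a)\cup\{b\}$ in $B$, and complete the partition to a balanced one by a fixed rule. Both $a$ and $b$ receive at least $3k/4$ votes.

Consider $c\notin\{a,b\}$. A voter of $S\cup T$ votes for $c$ only if $c$ heads that voter's list, and w.o.p. $c$ heads $O(\log^3n)$ lists. The voters of $T_0\setminus T$ give $c$ at most $k/4$ votes. Given the revealed information, the remaining lists are independent and symmetric in the candidates other than $a$ and $b$. Each of these voters therefore votes for $c$ with probability at most $1/(\lfloor n/2\rfloor-1)$, and w.o.p. $O(\log^3n)$ of them do. In total, $c$ receives fewer than $3k/4$ votes.

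\smallskip
\emph{Regime 2: $m>n\log^3n$.} Put $\mu=m/n$, $\Delta=\sqrt\mu\log n$ and $\ell=\lfloor(n-2)/4\rfloor$. Let $\nu(d,c)$ be the number of voters with first choice $d$ and second choice $c$. Fix in advance $2\ell$ disjoint pairs in $[n]\setminus\{a,b\}$. Each pair will be split between the groups. Put $a$ in $A$ and $b$ in $B$, and distribute the at most three remaining candidates in advance so as to obtain balance. In each of the first $\ell$ pairs, send to $B$ the member $d$ with the larger $\nu(d,a)$. In each of the other pairs, send to $A$ the member with the larger $\nu(d,b)$. Equalities are resolved by the labels.

For $c\in A$, write its score as $V_1(c)+V_2(c)+V_3(c)$, according to whether the voter has $c$ in the first, the second, or a later place. All estimates below hold w.o.p. First, $V_1(c)=\mu+O(\Delta)$. Next, the first two choices of all voters determine the partition. Given these choices, the variables $V_3(c)$, $c\in A$, have one and the same binomial law, with mean at most $3\mu$. Thus they differ by $O(\Delta)$.

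It remains to compare the variables $V_2(c)=\sum_{d\in B}\nu(d,c)$. Condition on all second choices. The number $m_c$ of voters with second choice $c$ is $\mu+O(\Delta)$, and the first choices are now independent, each uniform over $n-1$ candidates. Put $\beta=|B|/(n-1)$. For $c\in A\setminus\{a\}$, the partition does not depend on the first choices of these $m_c$ voters. Hence $V_2(c)=\beta\mu+O(\Delta)$.

For $c=a$, condition also on the first choices of the voters with second choice $b$. Changing the first choice of one of the $m_a$ voters changes $V_2(a)$ by at most one. The bounded differences inequality and the identity $\max\{u,w\}=(u+w+|u-w|)/2$ yield
\[
 V_2(a)=\beta\mu+\frac\ell2\,\EE|D|+O(\Delta),\qquad D=\nu(d,a)-\nu(d',a),
\]
where $\{d,d'\}$ is one of the first $\ell$ pairs and the expectation is conditional. We have $\EE D^2=\sigma^2:=2m_a/(n-1)$ and $\EE D^4\le\sigma^2+3\sigma^4$. By H\"older's inequality,
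\[
 \EE|D|\ge\frac{(\EE D^2)^{3/2}}{(\EE D^4)^{1/2}}\ge\frac12\min\{\sigma^2,\sigma\}.
\]
Consequently $\ell\,\EE|D|\ge c_0\min\{\mu,\sqrt{n\mu}\}$, which is of larger order than $\Delta$. So $a$ is the unique winner in $A$. The argument for $b$ is the same.

\smallskip
Finally, let $m=o(\sqrt n)$. With probability at least $1-2\varepsilon$, all entries of $X_1$ and $X_2$ exceed $\varepsilon/m$. Given these columns, any other candidate belongs to $U_v(1)\cap U_w(2)$ with probability at least $X_{v,1}X_{w,2}$, also when $v=w$. On the above event, the expected number of pairs $(v,w)$ with empty intersection is thus at most
\[
 \int_\varepsilon^\infty\!\!\int_\varepsilon^\infty e^{-(n-2)xx'/m^2}\,dx\,dx'\longrightarrow0.
\]
Since $\varepsilon$ is arbitrary, Lemma \ref{L:necessary} completes the proof.
\end{proof}

Together, these constructions cover electorates of every size.

\begin{theorem}[Efficient Control]\label{T:algorithm}
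There is a deterministic algorithm, polynomial in $n$ and $m$, which takes the lists and a candidate and returns one of the following: a balanced partition electing the candidate, a correct statement that the candidate is unelectable, or the answer ``undecided''. Under Assumption \ref{A:IC}, uniformly in $m\ge2$, w.h.p. no candidate is undecided. Moreover, w.h.p.:
\begin{itemize}
\item[(i)] if $m\le n^{9/20}$, the electable candidates are exactly those with a $2$-certificate;
\item[(ii)] if $m>n^{9/20}$, all candidates are electable.
\end{itemize}
\end{theorem}

\begin{proof}
The algorithm checks any partition that it constructs, and answers ``undecided'' if the construction or the check fails.

For $m\le n^{9/20}$, it searches exhaustively for a $2$-certificate. If there is none, the candidate is unelectable by Lemma \ref{L:necessary}. Otherwise it applies Lemma \ref{L:sufficient}.

For $m>n^{9/20}$, recall that w.h.p. all columns are regular and satisfy $q_a\ge n^{-0.51}$. If $m\le n^{3/5}$, such a column has $nq_a\eta^3\ge n^{0.19-o(1)}$ in Lemma \ref{L:crude}. Hence w.h.p. every candidate has a $3$-certificate. The algorithm finds one and applies Lemma \ref{L:sufficient}.

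If $m>n^{3/5}$, Lemma \ref{L:strength}(i) shows that, given such a column, $a$ beats nobody with probability at most $(1-q_a/2)^{n-1}=o(1/n)$. The algorithm picks a candidate beaten by $a$ and applies Theorem \ref{T:finalists}.
\end{proof}

\section{A Poisson Limit of the Discrete Model}\label{S:limit}

By Theorem \ref{T:algorithm}, it remains to study the events
\[
 G_a=\{a\text{ has no $2$-certificate}\}
\]
for $m\le n^{9/20}$. For the universal victory event we need their joint behavior for several exceptionally weak candidates.

\subsection{The Limit Model}

Let $\xi=(\xi_j)$ be a finite or infinite sequence of positive numbers. For $t>0$, consider independent events of probabilities $e^{-t\xi_j}$, and let $g(t;\xi)$ be the probability that at least two of them occur. Define
\[
 \theta(\xi)=\frac12\int_0^\infty t\,g(t;\xi)\,dt,\qquad
 \theta_J(\xi)=\frac12\int_0^J t\,g(t;\xi_1,\dots,\xi_J)\,dt .
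\]
If $\xi$ has at least $J$ terms and $\xi_j\ge j/M$ for all $j$, then
\begin{equation}\label{E:trunc}
 0\le\theta(\xi)-\theta_J(\xi)\le\varepsilon_M(J),
\end{equation}
where
\[
 \varepsilon_M(J)=\int_J^\infty t\sum_{j\ge1}e^{-tj/(3M)}\,dt
 +\int_0^\infty t\min\Big\{1,\sum_{j>J}e^{-tj/(3M)}\Big\}\,dt .
\]
By dominated convergence, $\varepsilon_M(J)\to0$ as $J\to\infty$.

\begin{definition}\label{D:kappa}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$, independent of $Q$. We set
\[
 \Theta=\theta(\Gamma_1,\Gamma_2,\dots),\qquad
 \Psi(y)=1-\EE\, e^{-yQ\Theta},\qquad
 \kappa=2\sqrt\pi\;\EE\,\Theta^{-2}.
\]
\end{definition}

Since $\inf_j\Gamma_j/j>0$ almost surely, $\Theta$ is finite by \eqref{E:trunc}. Keeping only the first two events gives $\Theta\ge\frac12(\Gamma_1+\Gamma_2)^{-2}$. Hence $0<\kappa<\infty$, and $\Psi$ increases continuously from $0$ to $1$.

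For fixed $J$, the vector $(x_{a,1},\dots,x_{a,J})$ converges in law to $(\Gamma_1,\dots,\Gamma_J)$ as $m\to\infty$. Since $\theta_J$ is continuous, \eqref{E:order} and \eqref{E:trunc} imply
\begin{equation}\label{E:thetalim}
 \theta(\mathbf x_a)\Longrightarrow\Theta\qquad(m\ge n^{1/6}).
\end{equation}

The following proposition connects this model with the election.

\begin{proposition}\label{P:key}
Fix an integer $r\ge1$ and $M\ge3$, and let $n^{1/6}\le m\le n^{9/20}$. Condition on regular columns $X_1,\dots,X_r$ with the following properties:
\begin{itemize}
\item[(a)] $\gamma q_a\le M$ for all $a\le r$;
\item[(b)] $j/M\le x_{a,j}\le Mj$ for all $a\le r$ and $j\le m$;
\item[(c)] for $a<a'\le r<b$, given arbitrary values of any two entries of $X_b$, the probability that both $a$ and $a'$ beat $b$ is at most $n^{-1/10}/\gamma$.
\end{itemize}
Then, uniformly over such columns,
\[
 \PP(G_1\cap\dots\cap G_r\mid X_1,\dots,X_r)
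 =\exp\Big(-\sum_{a=1}^r\gamma q_a\theta(\mathbf x_a)\Big)+o(1).
\]
\end{proposition}

\begin{proof}
All probabilities are conditional on $X_1,\dots,X_r$. Fix an integer $J\ge2$. Let $I_a$ consist of the first $J$ supporters of $a$, and let $I=\bigcup_{a\le r}I_a$. Implied constants may depend on $r$, $M$ and $J$.

An \emph{offer} is a triple $(a,b,T)$ such that $a\le r<b$, the set $T$ consists of two voters, and $a$ beats $b$. Its \emph{cost} is $t=(n/m)\sum_{v\in T}X_{v,b}$. By Lemma \ref{L:strength}(i), a given triple is an offer with cost in $dt$ with probability at most
\begin{equation}\label{E:offer}
 (1+o(1))\,q_a\Big(\frac mn\Big)^2t\,dt=(1+o(1))\frac{\gamma q_a}{nm^2}\,t\,dt,
\end{equation}
with asymptotic equality for $t\le J$. Summing over $b$ and $T$ gives the intensity $(1+o(1))\frac12\gamma q_a\,t\,dt$.

An offer is \emph{principal} if $t\le J$ and $T\cap I=\emptyset$. A $2$-certificate $(b,S,T)$ for $a\le r$ is \emph{principal} if $(a,b,T)$ is a principal offer and $S\subseteq I_a$.

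\smallskip
\emph{Step 1: reduction to principal certificates.} Given also $X_b$, each remaining candidate belongs to $U_i(a)\cap U_v(b)$ with probability at least $X_{i,a}X_{v,b}$, independently. By (b), a certificate with $b\le r$ therefore exists with probability at most
\[
 r^2m^2\exp\big(-(n-r)/(Mm)^2\big)=o(1).
\]
For an offer of cost $t$, some $v\in T$ has $X_{v,b}\ge tm/(2n)$. If $i$ is the $j$-th supporter of $a$, it follows that
\[
 \PP\big(U_i(a)\cap U_T(b)=\emptyset\mid X_b\big)\le e^{-tx_{a,j}/3}\le e^{-tj/(3M)}.
\]
By \eqref{E:offer}, the expected number of offers that extend to a certificate with $t>J$ or $S\not\subseteq I_a$ is at most $rM\varepsilon_M(J)$ for large $n$. The expected number of offers with $t\le J$ and $T\cap I\ne\emptyset$ is $O(1/m)$. Thus a nonprincipal certificate exists with probability at most $rM\varepsilon_M(J)+o(1)$.

\smallskip
\emph{Step 2: the possible opponents.} Let $\mathcal C\subseteq[0,1]^m$ be the set of values of $X_b$ for which $b$ occurs in a principal offer. This set is the same for all $b>r$, and its measure is $O(1/n)$. Call $b>r$ an \emph{opponent} if $X_b\in\mathcal C$. The expected number of opponents is bounded. We claim that w.h.p.:
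\begin{itemize}
\item[(1)] each opponent $b$ occurs in just one principal offer, denoted by $(a_b,b,T_b)$, with cost $t_b$;
\item[(2)] the sets $T_b$ are pairwise disjoint;
\item[(3)] $X_{i,b}>MJ/m$ for every opponent $b$ and every $i\in I$.
\end{itemize}
If $b$ occurs in principal offers with different sets $T$, then $X_b$ has a third entry not exceeding $Jm/n$. By Lemma \ref{L:strength}(i), with three entries conditioned, this has probability $O(n^{-1}\cdot m^2/n)=o(1/n)$. By (c), two principal offers with the same $b$ and $T$ occur with probability $O(m^2(m/n)^2n^{-1/10}/\gamma)=o(1/n)$ for a given $b$. This proves (1). Property (2) fails with probability $O(n^2m^3(nm^2)^{-2})=O(1/m)$. Conditioning again on three entries shows that (3) fails with probability $O(1/m)$.

\smallskip
\emph{Step 3: the links.} Condition on the set of opponents and on their columns. We may assume that (1)--(3) hold and, by tightness, that the number of opponents is bounded. The other columns with index greater than $r$ are independent and uniform on the complement of $\mathcal C$.

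For an opponent $b$ and $j\le J$, let $i$ be the $j$-th supporter of $a_b$, and define
\[
 D_{b,j}=\big\{w\in[0,1]^m:\ w_i<X_{i,a_b},\ \text{ and }w_v<X_{v,b}\text{ for some }v\in T_b\big\}.
\]
Then $U_i(a_b)\cap U_{T_b}(b)=\emptyset$ if and only if no column lies in $D_{b,j}$. The columns of the opponents do not lie there, by (3) and (b). Neither do $X_1,\dots,X_r$, because their entries are at least $1/(Mm)>Jm/n$.

Since $i\notin T_b$, the measure of $D_{b,j}$ is
\[
 \frac{x_{a_b,j}}m\Big(\frac{t_bm}n+O\Big(\frac{m^2}{n^2}\Big)\Big)
 =\frac{t_bx_{a_b,j}+o(1)}n .
\]
Two such sets with the same $b$ intersect in measure $O(m^{-2}\cdot m/n)$. By (2), two with different $b$ intersect in measure $O(m^{-1}(m/n)^2)$. The estimate used for (3) shows that $D_{b,j}\cap\mathcal C$ has measure $O(1/(mn))$. All three quantities are $o(1/n)$.

Consequently, the union of any subfamily of the sets $D_{b,j}$ contains no column with probability $\exp(-\sum t_bx_{a_b,j})+o(1)$, where the sum runs over the subfamily. By inclusion--exclusion, the events that the individual sets contain no column have, up to $o(1)$, the joint law of independent events with probabilities $e^{-t_bx_{a_b,j}}$. An opponent gives a principal certificate exactly when at least two of its $J$ events occur. So the conditional probability that there is no principal certificate is
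\[
 \prod_{b\text{ opponent}}\big(1-g(t_b;x_{a_b,1},\dots,x_{a_b,J})\big)+o(1).
\]
We now average over the independent columns $X_b$, $b>r$. By \eqref{E:offer} and the estimates for (1), the result is
\[
 \Big(1-\frac1n\sum_{a\le r}\gamma q_a\theta_J(\mathbf x_a)+o(1/n)\Big)^{n-r}+o(1)
 =\exp\Big(-\sum_{a\le r}\gamma q_a\theta_J(\mathbf x_a)\Big)+o(1).
\]
The proposition follows from Step 1 and \eqref{E:trunc}, by letting first $n$ and then $J$ tend to infinity.
\end{proof}

For a regular column, condition (b) concerns only $\mathbf x_a$. By \eqref{E:order}, the probability that $\mathbf x_a$ violates it tends to zero as $M\to\infty$, uniformly in $n$ and $m$.

\subsection{The Threshold for a Prescribed Candidate}

\begin{theorem}[Individual Victory]\label{T:individual}
Under Assumption \ref{A:IC},
\[
 \lim_{n\to\infty}\ \sup_{m\ge2}\ \big|\PP(\text{candidate $1$ is electable})-\Psi(m^4/n)\big|=0 .
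\]
\end{theorem}

\begin{proof}
It suffices to consider sequences $m(n)$ for which $\gamma\to\gamma_0\in[0,\infty]$ and which remain in one of the ranges below. If $m>n^{9/20}$, both terms tend to one by Theorem \ref{T:algorithm}(ii).

Let $m<n^{1/6}$, so that $\gamma_0=0$. With probability at least $1-\varepsilon$ we have $x_{1,1}\ge\varepsilon$. Argue as in Step 1 above, but ignore the majority condition. On this event, the expected number of triples $(b,i,T)$ with $|T|=2$ and $U_i(1)\cap U_T(b)=\emptyset$ is at most
\[
 nm^3\int_0^\infty\Big(\frac mn\Big)^2te^{-\varepsilon t/3}\,dt=\frac{9m^5}{\varepsilon^2n}=o(1).
\]
By Lemma \ref{L:necessary}, candidate $1$ is w.h.p. unelectable.

In the remaining range, Theorem \ref{T:algorithm}(i) reduces the claim to $\PP(G_1)\to1-\Psi(\gamma_0)$. By Lemma \ref{L:strength}(ii) and \eqref{E:thetalim}, the pair $(q_1,\theta(\mathbf x_1))$ converges in law to $(Q,\Theta)$. If $\gamma_0<\infty$, apply Proposition \ref{P:key} with $r=1$ and let $M\to\infty$. If $\gamma_0=\infty$, use Lemma \ref{L:crude} with $K=2$. For a regular column it gives
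\begin{equation}\label{E:crude2}
 \PP(G_1\mid X_1)\le\exp\Big(-\frac{c_0\gamma q_1}{(1+x_{1,2})^2}\Big)+O(n^{-2}),
\end{equation}
and the right-hand side tends to zero in probability.
\end{proof}

\subsection{The Threshold for the Universal Victory Event}

We first show that only the weakest candidates can obstruct universal victory.

\begin{lemma}\label{L:tail}
Let $n^{1/6}\le m\le n^{9/20}$ and $y\ge1$. There is an absolute constant $C$ such that
\[
 n\PP(\gamma q_1\le y)\le C\rho y^2+o(1),\qquad
 n\PP(G_1,\ \gamma q_1>y)\le C\rho/y+o(1).
\]
\end{lemma}

\begin{proof}
Since $\gamma\le n$, Lemma \ref{L:strength}(ii) and \eqref{E:h} give
\[
 n\PP(\gamma q_1\le u\mid\mathbf x_1)\le C\rho u^2\qquad(u\ge1,\ x_{1,L}\le3L),
\]
the bound being trivial for $u\ge\gamma$. This proves the first estimate. For the second, use \eqref{E:crude2} and the inequality $e^{-z}\le6z^{-3}$, and split the range of $\gamma q_1$ into the intervals $(2^ky,2^{k+1}y]$. We obtain the bound
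\[
 C\,\EE(1+x_{1,2})^6\sum_{k\ge0}\frac{\rho\,(2^{k+1}y)^2}{(2^ky)^3}+o(1).
\]
The expectation is bounded by \eqref{E:order}, and the sum equals $8\rho/y$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Universal Victory]\label{T:universal}
Under Assumption \ref{A:IC}, let $N$ be the number of unelectable candidates, and let $\kappa$ be as in Definition \ref{D:kappa}. Then
\[
 \lim_{n\to\infty}\ \sup_{m\ge2}\ \Big|\PP(N=0)-\exp\Big(-\kappa\frac{n^3\sqrt{\log n}}{m^8}\Big)\Big|=0 .
\]
If $m\sim\alpha\, n^{3/8}(\log n)^{1/16}$ with $\alpha\in(0,\infty)$, then $N$ converges in law to a Poisson variable with mean $\kappa\alpha^{-8}$. Both statements remain true if only balanced partitions are allowed.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem \ref{T:algorithm}. The range $m>n^{9/20}$ is covered by the same theorem, and the range $m<n^{1/6}$ by Theorem \ref{T:individual}. In the remaining range we may replace $N$ by $\sum_a\mathbf I_{G_a}$. Passing to subsequences, we assume that $\rho\to\rho_0\in[0,\infty]$.

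\smallskip
\emph{Case $\rho_0=0$.} Lemma \ref{L:tail} with $y=1$ gives $\EE N\to0$.

\smallskip
\emph{Case $0<\rho_0<\infty$.} Here $\gamma=n^{1/2+o(1)}$. Fix $y\ge1$, let $W_a=\{\gamma q_a\le y\}$, and put $N_y=\sum_a\mathbf I_{G_a\cap W_a}$. By Lemma \ref{L:strength}(ii) and \eqref{E:h},
\begin{equation}\label{E:weak}
 n\PP(\gamma q_a\le u)\longrightarrow\sqrt\pi\,\rho_0u^2\qquad(u>0).
\end{equation}

Fix $r$ and condition on $W_1\cap\dots\cap W_r$. The columns remain independent. Events that hold w.o.p. still do so, since the conditioning event has probability of order $n^{-r}$. By Lemma \ref{L:strength}(ii), the conditioning changes the law of $\mathbf x_a$ by $o(1)$ in total variation. The same lemma, with \eqref{E:thetalim} and \eqref{E:weak}, gives
\[
 (\gamma q_a,\theta(\mathbf x_a))\Longrightarrow(Y,\Theta),
\]
where $Y$ is independent of $\Theta$ and has density $2u/y^2$ on $[0,y]$. In particular, regularity and conditions (a) and (b) of Proposition \ref{P:key} hold with limiting probability arbitrarily close to one if $M$ is large.

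We next verify (c). On $W_a$ we have $Z_a\ge(1-o(1))\sqrt{2\log n}$. For $a<a'\le r<b$, consider
\[
 V=\sum_v\big(\mathbf I_{\{X_{v,b}>X_{v,a}\}}+\mathbf I_{\{X_{v,b}>X_{v,a'}\}}\big).
\]
If both $a$ and $a'$ beat $b$, then $V>m$. Given $X_a$ and $X_{a'}$, the mean of $V$ is
\[
 m-(Z_a+Z_{a'})\sqrt{m/12}\le m-(1-o(1))\sqrt{\tfrac23\,m\log n}.
\]
The two indicators of voter $v$ have conditional covariance $\min\{X_{v,a},X_{v,a'}\}-X_{v,a}X_{v,a'}$. The unconditional mean of this quantity is $1/12$. By Hoeffding's inequality, the conditional variance of $V$ is therefore w.o.p.
\[
 \big(\tfrac16+\tfrac16+\tfrac2{12}+o(1)\big)m=\big(\tfrac12+o(1)\big)m .
\]
Fixing two entries of $X_b$ changes the mean and the variance by $O(1)$. Bernstein's inequality then bounds the conditional probability of $V>m$ by $n^{-2/3+o(1)}$. For large $n$ this is less than $n^{-1/10}/\gamma$, so (c) holds w.o.p.

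Applying Proposition \ref{P:key} and letting $M\to\infty$, we obtain
\[
 \PP(G_1\cap\dots\cap G_r\mid W_1\cap\dots\cap W_r)\longrightarrow\big(\EE\,e^{-Y\Theta}\big)^r .
\]
Together with \eqref{E:weak}, this shows that the $r$-th factorial moment of $N_y$ converges to $\lambda_y^r$, where
\[
 \lambda_y=\sqrt\pi\,\rho_0\,\EE\int_0^y2ue^{-u\Theta}\,du .
\]
Hence $N_y$ converges in law to a Poisson variable with mean $\lambda_y$. As $y\to\infty$, we have $\lambda_y\to2\sqrt\pi\rho_0\EE\,\Theta^{-2}=\kappa\rho_0$. Moreover, $\PP(N\ne N_y)\le C\rho_0/y+o(1)$ by Lemma \ref{L:tail}. Thus $N$ has a Poisson limit with mean $\kappa\rho_0$.

\smallskip
\emph{Case $\rho_0=\infty$.} Fix $y>0$ and let $s=yn^{-1/2}(\log n)^{-1/4}$. The number of candidates with $q_a\le s$ is binomial, and its mean tends to $\sqrt\pi y^2$. Also $\gamma s=y/\sqrt\rho\to0$. Condition on $q_1\le s$. As above, $X_1$ is regular w.o.p., and the law of $\mathbf x_1$ changes by $o(1)$ in total variation. Proposition \ref{P:key} with $r=1$ then gives $\PP(G_1\mid q_1\le s)\to1$. So the expected number of candidates with $q_a\le s$ that have a certificate tends to zero. It follows that $\limsup\PP(N=0)\le e^{-\sqrt\pi y^2}$, and $y$ is arbitrary.
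\end{proof}

The winning partitions that we construct involve no ties for first place. They can therefore be used under other conventions as well.

\begin{corollary}[Other Tie Conventions]\label{C:ties}
Under Assumption \ref{A:IC}, in each of the following cases a polynomial-time algorithm w.h.p. finds, for every candidate, a partition making it the unique winner:
\begin{itemize}
\item[(i)] ties are treated by an arbitrary convention, and $m/(n^{3/8}(\log n)^{1/16})\to\infty$;
\item[(ii)] a group with a tie for first place sends nobody to the final, the group sizes are unrestricted, and $m\ge2$ is arbitrary.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems \ref{T:algorithm} and \ref{T:universal}, and it contains part (ii) for $m>n^{9/20}$. For $m\le n^{9/20}$, take $A=\{a\}$. In $B$, each voter votes for one of his or her first two choices. By (G1) with $K=2$, w.h.p. these votes go to $m\ge2$ distinct candidates, for every $a$. Then $B$ is tied and $a$ is the only finalist.
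\end{proof}

\section{Conclusions}\label{S:concl}

With many candidates and $m\gg n^{3/8}(\log n)^{1/16}$ voters, almost every preference profile lets an informed agenda setter elect anybody through one balanced split, which can be computed efficiently. For $n^{1/4}\ll m\ll n^{3/8}(\log n)^{1/16}$, almost all candidates are electable, but some are not. The last to become electable are the weakest, who beat too few candidates to find a suitable opponent among them.

These results are asymptotic in $n$ and concern the impartial culture. The impossibility statements also rely on the rule that ties void the election, as Corollary \ref{C:ties}(ii) shows. We have not determined the thresholds under other tie conventions, such as promoting all tied candidates, or the exact logarithmic factor in Theorem \ref{T:finalists}.

\end{document}
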